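\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\per}{\mathrm{per}\,}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convex functions satisfy the Kurdyka-\L ojasiewicz inequality outside a polar set of tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function may fail the Kurdyka-\L ojasiewicz inequality, even when it is smooth and planar. We ask how many of the linear perturbations $f-\langle c,\cdot\rangle$ of one convex function $f$ on $\R^n$ can be counterexamples. We show that the corresponding vectors $c$ always form a polar set in the sense of potential theory, hence a set of Hausdorff codimension at least two. No smoothness, coercivity or tameness is assumed.\\
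Along lines of the plane, polarity is the exact obstruction. A compact subset of a line is the exceptional set of a convex function if and only if its logarithmic capacity is zero. It is the exceptional set of a $C^\infty$ superlinear convex function if and only if, in addition, its upper box dimension is zero.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Question and method}

The Kurdyka-\L ojasiewicz (KL) inequality \cite{Kur} underlies a large part of the convergence theory of descent methods, see e.g., \cite{ABS}. Convexity does not imply it. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} found a planar $C^2$ convex counterexample, and Bolte and Pauwels \cite{BP} obtained $C^k$ counterexamples for every finite $k$ from their smooth interpolation theorem.

These constructions prescribe the sublevel sets of one function $f$. A {\em tilt} $c\in\R^n$ turns $f$ into
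$$f_c=f-\langle c,\cdot\rangle,$$
which has the same Hessian and entirely different sublevel sets. Can the pathology survive? Can it occur for uncountably many tilts, or all along a curve of tilts? In other words, how large can the {\em exceptional set}
$$\N(f)=\{c\in\R^n: f_c \text{ fails the KL inequality at some minimizer}\}$$
be? The answer comes from classical potential theory.

\begin{theorem*}[Exceptional tilts, abridged from Theorems \ref{th:polar} and \ref{th:line}]
For every proper lower semicontinuous convex function $f$ on $\R^n$, $n\geq2$, the set $\N(f)$ is polar. Conversely, every compact polar subset of a line of $\R^2$ equals $\N(f)$ for some convex $f\colon\R^2\to\R$.
\end{theorem*}

As far as we know, the best available statement was that $\N(f)$ is Lebesgue null. This follows from Alexandrov's theorem applied to the conjugate $f^*$; see \cite{BDL,DL} for genericity results of this kind. The pointwise H\"older estimates of Buczolich and Seuret \cite{BS}, combined with Lemma~\ref{lem:dual} below, would give dimension at most $n-1$. Arguments based on power growth cannot go further, since power growth may fail on a hyperplane of tilts (Remark~\ref{rem:power}). Codimension two does appear in the theorem of Anderson and Klee \cite{AK}, which controls the tilts whose solution set has dimension at least two. It does not control $\N(f)$, which may be much larger (Corollary~\ref{cor:cantor}).

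Our proof has two parts. The first is geometric: a nested sequence of nearly planar convex sets with summable areas has finite length for the Hausdorff distance. The second is analytic: the sum of the areas of the dyadic sublevel sets of $f_c$ is controlled by the potential at $c$ of a measure which does not depend on $c$. For the converse, we convolve an explicit convex kernel with equilibrium measures and take a conjugate.

Several ideas are borrowed. The description of the KL inequality through minimal slopes and distances between sublevel sets is due to \cite{BDLM}, as is the idea of removing the corners of a polygon one at a time. Our measures are Hessian measures \cite{TW,CH}. Estimating their mass with John ellipsoids is a standard technique for the Monge-Amp\`ere equation \cite{Gut}, and Mooney \cite{Moo} used such estimates to bound the size of singular sets.

\subsection{A digest of the results}

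\paragraph{Positive results}
\begin{itemize}
\item[(i)] \textbf{An integrability criterion:} A coercive convex function $F$ on the plane is KL as soon as $\log(F-\min F)$ is integrable near the solution set (Corollary~\ref{cor:log}).
\item[(ii)] \textbf{Polarity:} The set $\N(f)$ is polar, and thus of Hausdorff dimension at most $n-2$ (Theorem~\ref{th:polar}).
\item[(iii)] \textbf{Moving tilts:} Along almost every translate of a Lipschitz path of tilts, and almost surely along a Brownian path, the KL inequality holds at all positive times (Corollary~\ref{cor:paths}).
\end{itemize}

\paragraph{Counterexamples}
\begin{itemize}
\item[(iv)] \textbf{Prescribed exceptional sets:} In the plane, the compact exceptional sets contained in a line are exactly the polar ones. For $C^\infty$ superlinear functions, they are exactly the polar ones of upper box dimension zero (Theorem~\ref{th:line}).
\item[(v)] \textbf{Sharpness in every dimension:} There is a $C^\infty$ convex function on $\R^n$ whose exceptional set is the product of a Cantor set with $\R^{n-2}$ (Corollary~\ref{cor:cantor}).
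\end{itemize}
We do not know whether every compact polar subset of the plane is an exceptional set.

\section{Preliminaries}

Throughout, $n\geq 2$, and convex functions are proper and lower semicontinuous, with values in $\R\cup\{+\infty\}$. We call $f$ {\em superlinear} if $f^*$ is finite everywhere. We write $[F\leq\lambda]$ for a sublevel set, $\dist(S,T)$ for the Hausdorff distance, $B(c,r)$ for a closed ball and $|S|$ for the area of a planar set. The notation $u\lesssim v$ means $u\leq Cv$, with $C$ independent of the running indices and scales.

\subsection{Ellipsoids and polar sets}

By John's theorem \cite{Sch}, applied in the affine hull, each nonempty compact convex $T\subset \R^n$ satisfies
\begin{equation}\label{eq:john}
x_0+A\,B(0,1)\subset T\subset x_0+nA\,B(0,1)
\end{equation}
for a point $x_0$ and a symmetric positive semidefinite matrix $A$. We fix such a pair, denote the eigenvalues of $A$ by $a_1(T)\geq\dots\geq a_n(T)$, and set $a_3=0$ if $n=2$. The min-max principle gives
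\begin{equation}\label{eq:mono}
T'\subset T\quad\Longrightarrow\quad a_k(T')\leq n\,a_k(T).
\end{equation}

A set is {\em polar} if some superharmonic function, not identically $+\infty$, equals $+\infty$ on it. For compact planar sets this means zero logarithmic capacity. We use the following classical facts, see \cite[Chapter 5]{AG}, \cite[Chapters 3--5]{Ran} and \cite{Doob}.
\begin{itemize}
\item[(P1)] Countable unions of polar sets are polar. A polar set has Hausdorff dimension at most $n-2$, and Brownian motion almost surely avoids it at all positive times.
\item[(P2)] For a locally finite Borel measure $\mu$, the set of $c$ such that $\int_0^1\mu(B(c,r))\,r^{1-n}dr=+\infty$ is polar. Locally, it is the set where a Newtonian or logarithmic potential is infinite.
\item[(P3)] A finite union $S\subset\R$ of nontrivial compact intervals carries a nonatomic probability measure $\nu$, its equilibrium measure, such that $\int\log\frac1{|t-\tau|}\,d\nu(\tau)\leq V(S)$ for all $t$, with equality on $S$. If such sets decrease to a compact set which is polar in the plane, then $V(S)\to+\infty$.
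\end{itemize}

\subsection{The KL inequality seen from the conjugate}

\begin{definition}[KL inequality]
A convex function $F$ satisfies the KL inequality at a minimizer $\bar x$ if there are a neighborhood $U$ of $\bar x$, a number $\eta>0$ and a continuous function $\varphi\colon[0,\eta)\to\R$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(F(x)-\min F)\,\|z\|\geq1$$
whenever $x\in U$, $0<F(x)-\min F<\eta$ and $z\in\partial F(x)$. We say that $F$ is KL if this holds at every minimizer.
\end{definition}

For a finite convex function $g$, set $\Delta_zg(c)=g(c+2z)-2g(c+z)+g(c)\geq0$ and
$$\omega_g(c,r)=\max_{\|z\|\leq r}\Delta_zg(c),\qquad \J_g(c)=\int_0^1\frac{\omega_g(c,r)}{r^2}\,dr.$$
Adding a convex function to $g$ can only increase $\J_g$. This will allow us to superpose counterexamples.

\begin{lemma}[Dual and geometric criteria]\label{lem:dual}
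Let $f$ be convex and superlinear, $g=f^*$ and $c\in\R^n$. Set $F=f_c-\min f_c$ and $T_j=[F\leq2^{-j}]$.
\begin{itemize}
\item[(i)] $c\in\N(f)$ if and only if $\J_g(c)=+\infty$.
\item[(ii)] If $\sum_{j\geq0}\dist(T_j,T_{j+1})<+\infty$, then $c\notin\N(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
The conjugate of $F$ is $G(z)=g(c+z)-g(c)$. For $\lambda>0$, set
$$s(\lambda)=\inf\{\|z\|:z\in\partial F(x),\ F(x)=\lambda\}\in(0,+\infty].$$
Positivity follows from convexity and the boundedness of $[F\leq\lambda]$.

\smallskip\noindent{\em The function $s$ is nondecreasing.} Let $z\in\partial F(x)$ with $F(x)=\lambda$, and set $\gamma(t)=G(tz)$. The elements of $\partial\gamma(t)$ are the numbers $\sigma=\langle x',z\rangle$ with $x'\in\partial G(tz)$, and then $F(x')=t\sigma-\gamma(t)$. The graph of $\partial \gamma$ over $[0,1]$ is connected, and $t\sigma-\gamma(t)$ takes the values $0$ and $\lambda$ on it. Hence every level in $(0,\lambda)$ contains a point $x'$ with a subgradient $tz$, $t\in[0,1]$.

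\smallskip\noindent{\em $F$ is KL if and only if $\int_0^1d\lambda/s(\lambda)<+\infty$.} If $F$ is KL, finitely many of the neighborhoods $U$ cover $[F\leq\eta]$ for some $\eta>0$, by compactness. The sum $\varphi$ of the associated functions satisfies $\varphi'\geq1/s$ near $0$. Conversely, take $\varphi'(\lambda)=1+\frac2\lambda\int_{\lambda/2}^\lambda dt/s(t)$. This function is continuous and lies between $1/s(\lambda)$ and $1+1/s(\lambda/2)$.

\smallskip\noindent{\em Proof of (i).} The function $\Lambda(r)=\sup\{F(x):x\in\partial G(z),\|z\|\leq r\}$ is finite and nondecreasing. If $s(\lambda)<r$ then $\lambda\leq\Lambda(r)$, and if $\lambda<\Lambda(r)$ then $s(\lambda)\leq r$. By Fubini's theorem,
$$\int_0^1\frac{d\lambda}{s(\lambda)}=\int_0^\infty\frac{\min\{1,\Lambda(r)\}}{r^2}\,dr.$$
For $x\in\partial G(z)$ and $x'\in\partial G(2z)$ we have $\langle x,z\rangle\leq G(2z)-G(z)\leq\langle x',z\rangle$. Since $F(x)=\langle x,z\rangle-G(z)$ and $F(x')=2\langle x',z\rangle-G(2z)$, this gives $F(x)\leq\Delta_zg(c)\leq F(x')$. Thus $\Lambda(r)\leq\omega_g(c,r)\leq\Lambda(2r)$, and (i) follows.

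\smallskip\noindent{\em Proof of (ii).} Set $d_j=\dist(T_j,T_{j+1})$. A point with value $\lambda\in(2^{-j-1},2^{-j}]$ is within $d_j+d_{j+1}$ of $T_{j+2}$. Its subgradients therefore satisfy $\|z\|(d_j+d_{j+1})\geq2^{-j-2}$. The integral of $1/s$ over this range of values is at most $2(d_j+d_{j+1})$.
\end{proof}

\section{Nested convex sets with summable areas}

\subsection{A planar estimate}

Cutting a cap from a convex set costs both area and perimeter. In a thin set, the cheap cuts can only take place near the two ends. The next lemma quantifies this.

\begin{lemma}[Nested sets in a rectangle]\label{lem:rect}
Let $0\leq w\leq D$ and $\rho\geq w$, with $D,\rho>0$. Let $K_0\supset\dots\supset K_N$ be nonempty compact convex subsets of $[0,D]\times[0,w]$. Denote by $[a,b]$ the projection of $K_N$ on the first axis, and set $\delta=\min\{D,\,D-(b-a)+\rho\}$. Then
$$\sum_{i=0}^{N-1}\dist(K_i,K_{i+1})\leq4\delta+\frac{2Dw}{\rho}+w\sqrt{\frac{ND}{\rho}}+4\,(Nw\delta^2)^{1/3}.$$
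\end{lemma}

\begin{proof}
Consider an index $i$ with $d_i=\dist(K_i,K_{i+1})>0$. Choose $x_i\in K_i$ at distance $d_i$ from $K_{i+1}$, and let $y_i$ be its projection on $K_{i+1}$. The line $L_i$ through $y_i$ orthogonal to $x_i-y_i$ meets $K_i$ in a segment of length $\ell_i\geq0$. Let $\Theta_i$ be the triangle with this base and with apex $x_i$. Its interior lies in $K_i\setminus K_{i+1}$. The triangles thus have disjoint interiors, and
$$|\Theta_i|=\tfrac12d_i\ell_i,\qquad\sum|\Theta_i|\leq Dw.$$
Set $p_i=\per K_i-\per K_{i+1}$, the perimeter of a segment being twice its length. Then
$$\sum p_i\leq2(D+w)-2(b-a)\leq4\delta.$$
The line $L_i$ cuts $K_i$ into two convex pieces, one containing $\Theta_i$ and the other $K_{i+1}$. Their perimeters add up to $\per K_i+2\ell_i$. Among triangles with given base and height the isosceles one has least perimeter, so
$$p_i\geq\per\Theta_i-2\ell_i\geq\sqrt{\ell_i^2+4d_i^2}-\ell_i\geq\frac{2d_i^2}{\ell_i+d_i}.$$
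Let $\xi_i$ be the first coordinate of $x_i$. We put each index in the first of the following classes which applies to it.

\smallskip\noindent{\em Short bases: $\ell_i\leq d_i$.} Here $d_i\leq p_i$, and the contribution is at most $4\delta$.

\smallskip\noindent{\em Long bases: $\ell_i>\rho$.} Here $d_i\leq2|\Theta_i|/\rho$, and the contribution is at most $2Dw/\rho$.

\smallskip\noindent{\em Cuts far from the ends: $a+\rho\leq\xi_i\leq b-\rho$.} Take $P_\pm\in K_N$ with first coordinates $\xi_i\pm\rho$, and set $h_\pm=\langle x_i-P_\pm,x_i-y_i\rangle/d_i\geq d_i$. The midpoint of $[P_-,P_+]$ is within $w$ of $x_i$, hence $h_++h_-\leq2w$. The segments $[x_i,P_\pm]\subset K_i$ meet $L_i$ at points with first coordinates $\xi_i\pm\rho d_i/h_\pm$. Therefore
$$\ell_i\geq\rho d_i\Big(\frac1{h_+}+\frac1{h_-}\Big)\geq\frac{2\rho d_i}{w},\qquad d_i^2\leq\frac w\rho\,|\Theta_i|.$$
By the Cauchy-Schwarz inequality, the contribution is at most $w\sqrt{ND/\rho}$.

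\smallskip\noindent{\em Cuts near the ends.} For the remaining indices $d_i<\ell_i\leq\rho$, so $\Theta_i\subset B(x_i,2\rho)$. No point of $\Theta_i$ has its first coordinate $\xi$ in the range $a+3\rho\leq \xi\leq b-3\rho$. These triangles thus have total area at most $w\min\{D,D-(b-a)+6\rho\}\leq6w\delta$. Moreover $d_i^2\leq\ell_ip_i$, that is, $d_i^3\leq2|\Theta_i|\,p_i$. By H\"older's inequality, the contribution is at most $N^{1/3}(12w\delta)^{1/3}(4\delta)^{1/3}\leq4(Nw\delta^2)^{1/3}$.
\end{proof}

\subsection{Finite length for the Hausdorff distance}

\begin{proposition}[Summable areas give finite length]\label{prop:length}
Let $(T_j)_{j\in\NN}$ be a nonincreasing sequence of nonempty compact convex subsets of $\R^n$ such that
$$\sum_ja_1(T_j)\,a_2(T_j)<+\infty\qquad\text{and}\qquad\sum_ja_3(T_j)<+\infty.$$
Then $\sum_j\dist(T_j,T_{j+1})<+\infty$.
\end{proposition}

\begin{proof}
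Set
$$\epsilon_m=2\pi n^2\,2^ma_1(T_{2^m})\,a_2(T_{2^m}),\quad e_m=n\,a_3(T_{2^m}),\quad D_m=\diam T_{2^m},\quad\rho_m=2^{-m/4}.$$
By \eqref{eq:mono} and Cauchy condensation, $\sum\epsilon_m$ and $\sum2^me_m$ are finite. Let $m$ be large enough that $\epsilon_m\leq1$ and $\rho_m^2+2e_m\leq\rho_m$. We estimate the block $T_N\supset\dots\supset T_{2N}$, where $N=2^m$.

\smallskip\noindent{\em Reduction to the plane.} Consider the plane through the center of the ellipsoid of $T_N$ spanned by its first two axes. Let $K_i$ be the orthogonal projection of $T_{N+i}$ on this plane. Points of $T_N$ move by at most $e_m$, so
$$\dist(T_{N+i},T_{N+i+1})\leq\dist(K_i,K_{i+1})+2e_m.$$
Since $\sum2^me_m<+\infty$, it suffices to bound $\sum_{i<N}\dist(K_i,K_{i+1})$ by a quantity summable in $m$. We may assume that $D=\diam K_0$ is positive. Take the first coordinate axis parallel to a diameter of $K_0$, and let $w\leq D$ be the width of $K_0$ in the other direction. After a translation $K_0\subset[0,D]\times[0,w]$, and $Dw\leq2|K_0|$. By \eqref{eq:john},
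$$NDw\leq\epsilon_m,\qquad w\leq\sqrt{Dw}\leq\rho_m^2.$$

\smallskip\noindent{\em Motion of the ends.} We apply Lemma~\ref{lem:rect} with $\rho=\rho_m$. We have $D\leq D_m$ and
$$b-a\geq\diam K_N-w\geq D_{m+1}-2e_m-w\geq D_{m+1}-\rho_m.$$
Therefore $\delta\leq(D-D_{m+1})_++\min\{D,2\rho_m\}\leq\beta_m\sqrt D$, where
$$\beta_m=2\big(\sqrt{D_m}-\sqrt{D_{m+1}}\big)+\sqrt{2\rho_m}.$$
The sequence $(\beta_m)$ is summable.

\smallskip\noindent{\em Summation.} The four terms in Lemma~\ref{lem:rect} are controlled by
$$\delta\leq\beta_m\sqrt{D_0},\qquad\frac{Dw}{\rho_m}\leq\rho_m^3,\qquad w\sqrt{\frac{ND}{\rho_m}}\leq\sqrt{\frac{\epsilon_mw}{\rho_m}}\leq\sqrt{\rho_m},$$
$$(Nw\delta^2)^{1/3}\leq(\epsilon_m\beta_m^2)^{1/3}\leq\epsilon_m+\beta_m.$$
All of them are summable in $m$.
\end{proof}

\begin{corollary}[An integrable logarithm implies KL]\label{cor:log}
Let $F$ be a coercive convex function on $\R^2$ with $\min F=0$. Assume that $\log F$ is integrable on $[F\leq1]$, or equivalently that $\sum_{j\geq0}|[F\leq2^{-j}]|<+\infty$. Then $F$ is KL.
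\end{corollary}

\begin{proof}
Adding the indicator function of a ball which contains $[F\leq1]$ in its interior, we may assume that $F$ is superlinear. Since $\pi a_1(T)a_2(T)\leq|T|$, Proposition~\ref{prop:length} and Lemma~\ref{lem:dual}(ii) apply.
\end{proof}

\begin{remark}[Comparison with growth conditions]
Suppose that $F(0)=0$ and $F(x)\geq\exp(-\|x\|^{-\alpha})$ near $0\in\R^2$. The growth criterion of \cite[Section 4]{BDLM} gives the KL inequality for $\alpha<1$. Corollary~\ref{cor:log} gives it for $\alpha<2$.
\end{remark}

\section{Exceptional sets are polar}

\subsection{Sublevel sets and Hessian measures}

In this subsection $f$ is convex with domain in $B(0,R)$, so that $g=f^*$ is finite and $R$-Lipschitz. For a nonempty $I\subset\{1,\dots,n\}$, write $\R^n=\R^I\oplus\R^{I^c}$. Given $(p,v)\in\R^I\times\R^{I^c}$, consider the problem
\begin{equation}\label{eq:slice}
\min\{g(u+v)-\langle p,u\rangle:u\in\R^I\}.
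\end{equation}
The triples $(p,v,u)$ such that $u$ is a solution form a closed set. The pairs $(p,v)$ with several solutions form a $\sigma$-compact set. This set is Lebesgue null, because for each $v$ the conjugate of $g(\cdot+v)$ is differentiable at almost every point of its domain. On the set of pairs with exactly one solution $u$, the map $(p,v)\mapsto u+v$ is therefore Borel. Let $\mu_I$ be the image of Lebesgue measure under this map. It is locally finite, since \eqref{eq:slice} has no solution if $\|p\|>R$. We set
$$\mu_k=\sum_{\#I=k}\mu_I.$$
For smooth $g$, the density of $\mu_k$ is the $k$-th elementary symmetric function of the eigenvalues of $\nabla^2g$. We shall only use the definition.

\begin{lemma}[Large sublevel sets create mass]\label{lem:mass}
There is a constant $C$, depending only on $n$, with the following property. Let $c\in\R^n$, $\lambda>0$, $T=[f_c\leq\min f_c+\lambda]$ and $a_i=a_i(T)$. If $a_k>0$ and $r=\lambda/a_k$, then
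$$a_1\cdots a_k\;r^{n-k}\leq C\,\mu_k(B(c,Cr)).$$
\end{lemma}

\begin{proof}
Let $F=f_c-\min f_c$, let $x_0,A$ be as in \eqref{eq:john}, and set
$$G(z)=g(c+z)-g(c)-\langle x_0,z\rangle=\sup_x\,\{\langle x-x_0,z\rangle-F(x)\}.$$

\smallskip\noindent{\em Two bounds on $G$.} We claim that
\begin{equation}\label{eq:G}
G(z)\geq\|Az\|-\lambda\ \text{ for all }z,\qquad G(z)\leq\lambda\ \text{ if }\|Az\|\leq\frac\lambda{2n}.
\end{equation}
The first bound follows by restricting the supremum to $T$. For the second, points $x\in T$ satisfy $\langle x-x_0,z\rangle\leq n\|Az\|\leq\lambda/2$. If $F(x)=t\lambda$ with $t>1$ and $\bar x$ is a minimizer, then $\bar x$ and $\bar x+(x-\bar x)/t$ both belong to $T$. Hence $\langle x-\bar x,z\rangle\leq2nt\|Az\|\leq F(x)$, and $\langle x-x_0,z\rangle-F(x)\leq\langle\bar x-x_0,z\rangle\leq\lambda/2$.

\smallskip\noindent{\em Choice of the slices.} Let $P$ be the orthogonal projection on the span $V$ of the first $k$ eigenvectors of $A$, and set $\theta=2^{-n/2}$. By the Cauchy-Binet formula, there is a set $I$ of cardinality $k$ such that $P\colon\R^I\to V$ has Jacobian at least $\theta$. The singular values of this map are at most $1$, so each of them is at least $\theta$.

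Let $v\in\R^{I^c}$ with $\|v\|\leq\theta r/(4n)$. There is a point $z_v\in v+\R^I$ with $Pz_v=0$ and $\|z_v\|\leq2\|v\|/\theta\leq r/(2n)$. Since $z_v\in V^\perp$, we have $\|Az_v\|\leq a_k\|z_v\|\leq\lambda/(2n)$. As $A$ commutes with $P$, \eqref{eq:G} yields
$$G(z_v)\leq\lambda,\qquad G(z_v+u)\geq\|APu\|-\lambda\quad\text{for all }u\in\R^I.$$

\smallskip\noindent{\em Counting slopes.} The ellipsoid
$$\mathcal E=\{p\in\R^I:\langle p,u\rangle\leq\tfrac12\|APu\|\text{ for all }u\in\R^I\}$$
has $k$-dimensional volume at least $2^{-k}\theta\,a_1\cdots a_k$ times that of the unit ball. For $p\in\mathcal E$, the function $u\mapsto G(z_v+u)-\langle p,u\rangle$ is at least $\frac12\|APu\|-\lambda$ on $\R^I$, and at most $\lambda$ at $u=0$. It thus attains its minimum, and every minimizer satisfies $\theta a_k\|u\|\leq\|APu\|\leq4\lambda$. In particular $c+z_v+u\in B(c,5r/\theta)$.

This minimization is problem \eqref{eq:slice} for the pair $(p,v)$ translated by a fixed vector, namely the $I$-component of $x_0$ and the $I^c$-component of $c$. Hence $\mu_I(B(c,5r/\theta))$ is at least the volume of $\mathcal E\times\{v:\|v\|\leq\theta r/(4n)\}$.
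\end{proof}

\subsection{The main theorem}

\begin{theorem}[The KL inequality holds quasi-everywhere]\label{th:polar}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Then $\N(f)$ is polar. In particular its Hausdorff dimension is at most $n-2$.
\end{theorem}

\begin{proof}
{\em Localization.} Suppose that $f_c$ fails the KL inequality at a minimizer $\bar x$. It still does after adding the indicator function of $B(0,R)$, for any integer $R>\|\bar x\|$. By (P1), we may therefore assume that $f$ has bounded domain.

Set $\mu=\mu_2+\mu_3$, with $\mu_3=0$ if $n=2$. By (P2), every $c$ outside a polar set satisfies
\begin{equation}\label{eq:wiener}
\sum_{l\geq0}m_l<+\infty,\qquad\text{where }m_l=2^{l(n-2)}\mu(B(c,2^{-l})).
\end{equation}
Fix such a $c$. Set $T_j=[f_c\leq\min f_c+2^{-j}]$ and $a_k(j)=a_k(T_j)$. By Lemma~\ref{lem:dual}(ii), it suffices to check the two assumptions of Proposition~\ref{prop:length}.

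\smallskip\noindent{\em The third axis decays geometrically.} By \eqref{eq:wiener}, $\mu(B(c,r))\lesssim r^{n-2}$ for small $r$. If $j$ is large and $a_3(j)>2^{-j/4}$, then $r=2^{-j}/a_3(j)$ is small, and Lemma~\ref{lem:mass} gives $a_3(j)^3r^{n-3}\lesssim r^{n-2}$. This reads $a_3(j)^4\lesssim2^{-j}$. In all cases $a_3(j)\lesssim2^{-j/4}$.

\smallskip\noindent{\em The areas are summable.} Since $a_1(j)$ is bounded, we may discard the indices with $a_2(j)\leq2^{-j/2}$. For each remaining $j$, let $l(j)$ be the integer $l$ such that
$$2^{-l-1}<\frac{C\,2^{-j}}{a_2(j)}\leq2^{-l},$$
where $C$ comes from Lemma~\ref{lem:mass}. Only finitely many of these $j$ have $l(j)<0$. Fix a value $l\geq0$ taken by $l(\cdot)$, and let $j_0$ be the first index with $l(j_0)=l$. Lemma~\ref{lem:mass} with $k=2$ gives $a_1(j_0)a_2(j_0)\lesssim m_l$. If $l(j)=l$, then $a_2(j)\leq2^{1+j_0-j}a_2(j_0)$, while $a_1(j)\leq na_1(j_0)$ by \eqref{eq:mono}. Thus
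$$\sum_{j:\,l(j)=l}a_1(j)a_2(j)\leq4n\,a_1(j_0)a_2(j_0)\lesssim m_l,$$
and we conclude with \eqref{eq:wiener}.
\end{proof}

\begin{corollary}[Moving tilts]\label{cor:paths}
Let $f$ be as in Theorem~\ref{th:polar}.
\begin{itemize}
\item[(i)] Let $\gamma\colon[0,1]\to\R^n$ be Lipschitz. For almost every $b\in\R^n$, the function $f_{b+\gamma(t)}$ is KL for all $t\in[0,1]$.
\item[(ii)] Let $(W_t)$ be a Brownian motion in $\R^n$. Almost surely, $f_{W_t}$ is KL for all $t>0$.
\end{itemize}
\end{corollary}

\begin{proof}
The vectors $b$ for which (i) fails form a Lipschitz image of $\N(f)\times[0,1]$, which has dimension at most $n-1$. Item (ii) follows from (P1).
\end{proof}

\begin{remark}[Power functions do not suffice]\label{rem:power}
Let $h\colon\R\to\R_+$ be smooth, convex and superlinear, vanishing only at $0$ and to infinite order there. For $f(x)=h(x_1)+x_2^2+\dots+x_n^2$, the \L ojasiewicz inequality, in which $\varphi$ is a multiple of a power, fails for all tilts with $c_1=0$. Both Theorem~\ref{th:polar} and Corollary~\ref{cor:paths} therefore require Kurdyka's general desingularizing functions.
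\end{remark}

\section{Counterexamples with a prescribed exceptional set}

We now work in the plane. In view of Lemma~\ref{lem:dual}(i), we look for a convex function $g$ such that $\J_g=+\infty$ on a given set.

\subsection{A convex kernel}

The kernel below comes from a parabolic arc with $M$ vertices. The vertices are pushed back one at a time, so that $M$ cuts of unit depth move the arc by one unit only. This is the origin of the factor $1/M$ in item (ii).

\begin{lemma}[Kernel]\label{lem:kernel}
For every integer $M\geq2$, there are a convex function $\kappa\colon\R_+\times\R\to\R$ and vectors $z_j\in\R_+\times\R$ with $\|z_j\|\leq3^{1-j}$, $j\in\NN$, such that:
\begin{itemize}
\item[(i)] $\kappa(s,\cdot)$ is $2M^2$-Lipschitz for all $s\geq0$;
\item[(ii)] for $t\neq0$, $\kappa(\cdot,t)$ is Lipschitz with constant $2M^2+\frac2M\log^+\frac1{|t|}$;
\item[(iii)] $\Delta_{z_j}\kappa(0,t)\geq\frac12\,3^{-j}$ whenever $|t|\leq\eta\,3^{-j}$, where $\eta=1/(32M^2)$.
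\end{itemize}
\end{lemma}

\begin{proof}
Write $j=qM+i$ with $0\leq i<M$, and set
$$p_j=(-q-i^2,\,2Mi),\qquad u_j=(1,\,i/M),\qquad z_j=3^{-j}u_j.$$
For $z=(s,t)$ with $s\geq0$, define
$$h_j(z)=\langle p_j,z\rangle+\frac{|t|}{8(j+1)}-3^{-j},\qquad\kappa(z)=\sup_{j\in\NN}h_j(z).$$
Then $\kappa$ is finite and convex, $\kappa(0)=0$, and (i) holds.

\smallskip\noindent{\em Proof of (ii).} Since $p_j-p_{j+M}=(1,0)$ and $(j+1)(j+2)\leq6\,(3/2)^j$,
$$h_j(s,t)-h_{j+M}(s,t)\geq\frac{|t|}{8(j+1)(j+2)}-3^{-j}\geq3^{-j}\Big(\frac{2^j|t|}{48}-1\Big).$$
This is nonnegative for $j\geq6+2\log^+(1/|t|)$. For fixed $t\neq 0$, the supremum may thus be restricted to $j<M+6+2\log^+(1/|t|)$. For these indices, $q+i^2\leq2M^2+\frac2M\log^+(1/|t|)$.

\smallskip\noindent{\em Proof of (iii).} For $j'=q'M+i'$ we have
$$\langle p_j-p_{j'},u_j\rangle=q'-q+(i'-i)^2.$$
This is at least $1$ if $j'>j$, and at least $-l$ if $j'=j-l<j$. Moreover $2l-3^l\leq-1$ for $l\geq1$. It follows that, for $z=z_j$ and for $z=2z_j$, the quantity $\langle p_{j'},z\rangle-3^{-j'}$ is maximal at $j'=j$. Hence
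$$\kappa(z_j)\leq\langle p_j,z_j\rangle-\tfrac78\,3^{-j},\qquad\kappa(2z_j)\geq2\langle p_j,z_j\rangle-3^{-j},$$
and $\Delta_{z_j}\kappa(0)\geq\frac34\,3^{-j}$. By (i), moving the base point to $(0,t)$ changes this second difference by at most $8M^2|t|\leq\frac14\,3^{-j}$.
\end{proof}

\subsection{The KL inequality may fail on any compact polar subset of a line}

\begin{proposition}[Divergence on a polar set]\label{prop:div}
Let $E\subset\{0\}\times[-1/4,1/4]$ be nonempty, compact and polar. There is a $1$-Lipschitz convex function $g_0\colon\R^2\to\R$ such that $\J_{g_0}=+\infty$ on $E$.
\end{proposition}

\begin{proof}
Fix $M\geq2$ and let $\kappa$ be given by Lemma~\ref{lem:kernel}. Let $S\subset[-1/2,1/2]$ be the closed $\epsilon$-neighborhood of $\{t:(0,t)\in E\}$, and let $\nu$ and $V=V(S)$ be as in (P3). By decreasing $\epsilon$, we can make $V$ as large as we wish. For $s\geq0$, set
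$$g_M(s,t)=\frac1V\int\kappa(s,t-\tau)\,d\nu(\tau).$$

\smallskip\noindent{\em The Lipschitz constant is small.} We have $\int\log^+\frac1{|t-\tau|}\,d\nu(\tau)\leq V$ for all $t$. Indeed, this is (P3) when $|t|\leq1/2$, and the integral decreases as $t$ moves away from $[-1/2,1/2]$. By items (i) and (ii) of the lemma, $g_M$ is Lipschitz with constant $4M^2/V+2/M\leq3/M$, for $V$ large. Infimal convolution with $\frac3M\|\cdot\|$ extends it to a $\frac3M$-Lipschitz convex function on $\R^2$.

\smallskip\noindent{\em The integral $\J$ is not small.} Let $c=(0,t)\in E$. Second differences of $\kappa$ are nonnegative. By item (iii), for $j\geq2$ and $r\in[3^{1-j},3^{2-j}]$,
$$\omega_{g_M}(c,r)\geq\frac{3^{-j}}{2V}\,\nu\{\tau:|t-\tau|\leq\eta3^{-j}\}.$$
The integral of $r^{-2}$ over this interval is $\frac29\,3^j$. Summing over $j$ and using the equality in (P3),
$$\J_{g_M}(c)\geq\frac1{9V}\int\Big(\log_3\frac\eta{|t-\tau|}-2\Big)d\nu(\tau)=\frac1{9V}\Big(\frac{V+\log\eta}{\log3}-2\Big).$$
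For $V$ large, this is at least $1/20$.

\smallskip\noindent{\em Superposition.} With $M_l=3\cdot4^l$, the function $g_0=\sum_{l\geq1}2^l\,(g_{M_l}-g_{M_l}(0))$ is convex and $1$-Lipschitz. On $E$ it satisfies $\J_{g_0}\geq2^l/20$ for every $l$.
\end{proof}

Recall that a compact set has {\em upper box dimension zero} if it can be covered by $\epsilon^{-o(1)}$ balls of radius $\epsilon$ as $\epsilon\to0$.

\begin{theorem}[Exceptional sets on a line]\label{th:line}
Let $E$ be a compact subset of a line of $\R^2$.
\begin{itemize}
\item[(i)] There is a convex function $f$ with $\N(f)=E$ if and only if $E$ is polar. In that case $f$ can be taken superlinear, with Lipschitz gradient.
\item[(ii)] There is a superlinear convex function $f\in C^\infty(\R^2)$ with $\N(f)=E$ if and only if $E$ is polar and has upper box dimension zero.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Sufficiency.} If $E$ is empty, take $f=\|\cdot\|^2$. For $\alpha>0$ and $O$ orthogonal, the exceptional set of $x\mapsto\alpha f(O^Tx)+\langle b,x\rangle$ is $\alpha O\N(f)+b$. We may thus assume that $E\subset\{0\}\times[-1/4,1/4]$. Proposition~\ref{prop:div} provides a function $g_0$. Lemma~\ref{lem:smooth} in the Appendix turns it into the required $f$, in both cases.

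\smallskip\noindent{\em Necessity.} Polarity follows from Theorem~\ref{th:polar}. Let $f$ be as in (ii). The set $Z=(\nabla f)^{-1}(E)$ is compact and $\nabla f(Z)=E$. We claim that all derivatives of $f$ of order $m\geq2$ vanish on $Z$.

Otherwise there are $\bar x\in Z$, an order $m\geq2$ and a direction $v$ such that $|\partial_v^mf|\geq a>0$ on a disk $B$ centered at $\bar x$. Set $c=\nabla f(\bar x)$ and $F=f_c-\min f_c$. If $|h^{(m)}|\geq a$ on an interval, then $\{|h|\leq\lambda\}$ has measure at most $C_m(\lambda/a)^{1/m}$ in this interval, see \cite{CCW}. Applied on the lines parallel to $v$, this gives $|[F\leq\lambda]\cap B|\lesssim\lambda^{1/m}$. A fixed homothety centered at $\bar x$ maps $[F\leq\lambda]$ into $[F\leq\lambda]\cap B$ for all $\lambda\leq1$. Hence $|[F\leq\lambda]|\lesssim\lambda^{1/m}$, and $F$ is KL by Corollary~\ref{cor:log}. This contradicts $c\in E$ and proves the claim.

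We conclude as in the quantitative Sard theorem \cite{Yom}. The set $Z$ is covered by $O(\epsilon^{-2})$ disks of radius $\epsilon$ centered on $Z$. For every $m$, their images under $\nabla f$ have diameter $O(\epsilon^m)$. The upper box dimension of $E$ is thus at most $2/m$ for every $m$.
\end{proof}

For instance, $\{0\}\times(\{0\}\cup\{1/m:m\geq1\})$ has box dimension $1/2$. It is the exceptional set of a superlinear convex function with Lipschitz gradient, and of no $C^\infty$ superlinear one.

\subsection{Exceptional sets may be uncountable, or even residual}

\begin{corollary}[A Cantor family of smooth counterexamples]\label{cor:cantor}
For every $n\geq2$, there are a Cantor set $E\subset\R^2$ and a superlinear convex function $f\in C^\infty(\R^n)$ such that $\N(f)=E\times\R^{n-2}$. In particular, $\N(f)$ is not $\sigma$-finite for the $(n-2)$-dimensional Hausdorff measure.
\end{corollary}

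\begin{proof}
Let $E=\{0\}\times\{\sum_{m\geq1}b_me^{-2^m}:b_m\in\{0,1\}\}$. For each $m$, this set is covered by $2^m$ intervals of length $e^{-2^m}$, so its upper box dimension is zero. Let $\mu$ be the law of the point obtained from independent fair digits $b_m$. For $c\in E$ we have $\mu(B(c,e^{-2^m}))\geq2^{-m}$, so $\int_0^1\mu(B(c,r))\,dr/r=+\infty$. By (P2), $E$ is polar.

Let $\tilde f$ be given by Theorem~\ref{th:line}(ii), and set $f(x,x')=\tilde f(x)+\frac12\|x'\|^2$ on $\R^2\times\R^{n-2}$. Then
$$\omega_{\tilde f^*}(c,r)\leq\omega_{f^*}((c,c'),r)\leq\omega_{\tilde f^*}(c,r)+r^2,$$
and Lemma~\ref{lem:dual}(i) gives the result.
\end{proof}

\begin{remark}[Baire category]
Theorem~\ref{th:polar} has no topological counterpart. Take $g_0$ from Proposition~\ref{prop:div} with $E=\{0\}$, and a dense sequence $(c_l)$ in $\R^2$. Set $g=\frac12\|\cdot\|^2+\sum_l2^{-l}(g_0(\cdot-c_l)-g_0(-c_l))$. The function $\J_g$ is infinite at each $c_l$, and it is lower semicontinuous by Fatou's lemma. Thus $f=g^*$ has Lipschitz gradient and $\N(f)$ is a dense $G_\delta$ set.
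\end{remark}

\section{Appendix}

The following regularization uses a Whitney covering and a mollifier of variable radius.

\begin{lemma}[Smoothing away from a compact set]\label{lem:smooth}
Let $E\subset\R^2$ be nonempty and compact, and let $g_0$ be a $1$-Lipschitz convex function with $\J_{g_0}=+\infty$ on $E$. There is a superlinear convex function $f$ with Lipschitz gradient such that $\N(f)=E$. If $E$ has upper box dimension zero, $f$ can be taken $C^\infty$.
\end{lemma}

\begin{proof}
{\em Choice of the radius.} Set $\delta(c)=\dist(c,E)$. For $j\geq1$, let $W_j$ be a maximal $2^{-j-3}$-separated subset of $\{2^{-j}\leq\delta\leq2^{1-j}\}$, and set $\alpha_j=1/(j^2\,\#W_j)$. Choose:
\begin{itemize}
\item[---] a smooth $\chi\colon\R^2\to[0,1]$, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/2)$;
\item[---] a multiple $\psi$ of $\sqrt{1+\|\cdot\|^2}$, so large that $\frac12\psi+\sigma\chi$ is convex for all $|\sigma|\leq1$;
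\item[---] a smooth $\rho_0\geq0$, zero on $\{\delta\leq1/2\}$ and equal to a positive constant on $\{\delta\geq1\}$, with $\|\nabla^2\rho_0\|\leq1/2$.
\end{itemize}
Define
\begin{align*}
\rho(c)&=\rho_0(c)+\sum_{j\geq1}\sum_{e\in W_j}\alpha_j2^{-j}\chi(2^j(c-e)),\\
Q(c)&=\tfrac12\|c\|^2+\sum_{j\geq1}\sum_{e\in W_j}\alpha_j2^{-j}\psi(2^j(c-e)).
\end{align*}
Both series converge locally uniformly. The function $\frac12Q+\sigma\rho$ is convex for all $|\sigma|\leq1$, and $\rho$ vanishes exactly on $E$. A term of index $j$ contributes to $\rho(c)$ only if $2^{-j-1}\leq\delta(c)\leq2^{2-j}$. Moreover $\|c-e\|+2^{-j}\geq\delta(c)/2$ for all $e\in W_j$. Hence $\rho$ and $Q$ are $C^\infty$ outside $E$, and for $0<\delta\leq1/2$ and each $m\geq1$,
\begin{equation}\label{eq:rho}
\rho\lesssim\frac{\delta}{\log^2\delta},\qquad\|D^m\rho\|+\|D^mQ\|\lesssim\delta^{1-m}.
\end{equation}

\smallskip\noindent{\em Definition of $f$.} Let $\phi$ be a smooth probability density supported in $B(0,1)$. Set
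$$H(c,r)=\int g_0(c+rz)\,\phi(z)\,dz,\qquad g(c)=H(c,\rho(c))+Q(c).$$
Write $g_0$ as a supremum of affine functions with slopes in $B(0,1)$. For $\|z\|\leq1$, this exhibits $c\mapsto g_0(c+\rho(c)z)+\frac12Q(c)$ as a supremum of convex functions. Thus $g-\frac12Q$ is convex. In particular $g$ is finite and $\frac12$-strongly convex, so $f=g^*$ is superlinear and $\nabla f$ is $2$-Lipschitz.

Outside $E$ the function $g$ is $C^\infty$, and $\J_g$ is finite. Let $c\in E$. Since $|H(\cdot,\rho(\cdot))-g_0|\leq\rho$, estimate \eqref{eq:rho} gives
$$\omega_g(c,r)\geq\omega_{g_0}(c,r)-O(r/\log^2r)\qquad\text{as }r\to0.$$
Hence $\J_g(c)=+\infty$. By Lemma~\ref{lem:dual}(i), $\N(f)=E$.

\smallskip\noindent{\em Derivatives of $g$ near $E$.} Assume now that $E$ has upper box dimension zero, so that $\alpha_j=2^{-o(j)}$. Below, $o(1)$ refers to $\delta\to0$. If $2^{-j}\leq\delta(c)\leq2^{1-j}$, some $e\in W_j$ is within $2^{-j-3}$ of $c$. Keeping only the corresponding terms, we get
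$$\rho\geq\delta^{1+o(1)},\qquad\nabla^2g\succeq\tfrac12\nabla^2Q\succeq\delta^{-1+o(1)}\,\mathrm{Id}.$$
Since $g_0$ is Lipschitz, the derivatives of $H$ of order $l\geq1$ are $O(r^{1-l})$. With \eqref{eq:rho} and the chain rule, this gives $\|D^mg\|\leq\delta^{1-m-o(1)}$ for every $m\geq2$.

\smallskip\noindent{\em Smoothness of $f$.} Let $Z=(\nabla f)^{-1}(E)$. Outside this closed set, $f$ is $C^\infty$ and $\nabla^2f(x)=\nabla^2g(c)^{-1}$, where $c=\nabla f(x)$. By induction on $m\geq2$, each entry of $D^mf(x)$ is a linear combination of products of the following form: $a$ entries of $\nabla^2g(c)^{-1}$, times derivatives of $g$ at $c$ of orders $m_1,\dots,m_b\geq3$, where $a=1+\sum_i(m_i-1)$. Therefore
\begin{equation}\label{eq:flat}
\|D^mf(x)\|\leq\delta(\nabla f(x))^{1-o(1)}\qquad(x\notin Z,\ m\geq2).
\end{equation}
Since $\delta(\nabla f(x))\leq2\,\dist(x,Z)$, we have $\|\nabla^2f(x)\|\lesssim\dist(x,Z)^{1/2}$ near $Z$. Integration along the segment from $x$ to a nearest point of $Z$ gives $\delta(\nabla f(x))\lesssim\dist(x,Z)^{3/2}$. Using \eqref{eq:flat} again, $\|D^mf(x)\|\lesssim\dist(x,Z)^{4/3}$ near $Z$. Extended by zero on $Z$, each tensor $D^mf$ with $m\geq2$ is thus continuous, and differentiable with zero derivative at the points of $Z$.

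It remains to check that $\nabla f$ has zero derivative at each $\bar x\in Z$. On a segment $[\bar x,x]$, each coordinate of $\nabla f$ is Lipschitz and maps $Z\cap[\bar x,x]$ into a projection of $E$, which is Lebesgue null. Its derivative along the segment therefore vanishes almost everywhere on $Z\cap[\bar x,x]$. On the rest of the segment it is $O(\|x-\bar x\|^{1/2})$. Hence $\nabla f(x)-\nabla f(\bar x)=o(\|x-\bar x\|)$, and $f$ is $C^\infty$.
\end{proof}

\end{document}
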